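# Dimension-Free Rank-Revealing Bounds for the Randomized Unpivoted QLP Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Randomized Unpivoted QLP (RU-QLP) decomposition of an $m\times n$ matrix is built from $k+p$ Gaussian samples, $q$ power iterations and QR factorizations without pivoting. Its known rank-revealing guarantees deteriorate polynomially with the size of the matrix. We give guarantees that involve neither $m$, $n$ nor a spectral gap. With probability $1-\eta$: i) each singular value of the trailing triangular block is at most $O(\sqrt{kp}/\eta)$ times the corresponding singular value of the input; and ii) the leading block retains the $k$ largest singular values of the compressed matrix within a factor $O(\sqrt{k(k+p)}/\eta)$. We also determine the worst-case order of the trailing block jointly in the dimension, the rank, the oversampling, the number of iterations and the gap. Where existing theory gives a factor $1+x$, the true order at fixed failure probability is $1+\min\{x,\sqrt{px},\sqrt{kp}\}$.

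## I. Introduction

The numerical rank of a matrix is classically read off one of three factorizations: i) the singular value decomposition (SVD); ii) the pivoted QR decomposition [4], [5]; and iii) the pivoted QLP decomposition [3]. All three are expensive on large matrices, in arithmetic and in data movement. Randomized methods reduce both costs by compressing the matrix first.

RU-QLP, introduced by Kaloorazi and Chen [2] and analyzed by Kaloorazi, Liu, Chen, de Lamare and Rahardja [1], also dispenses with pivoting. It produces a triangular matrix $R$ with a $k\times k$ leading block $R_{11}$ and a $p\times p$ trailing block $R_{22}$. The main theorem of [1] bounds $R_{11}$ from below and $R_{22}$ from above. Two difficulties remain:

1. That theorem, like every other applicable result known to us, loses a factor that grows with the size of the input.
2. It credits the diagonal blocks with a benefit from oversampling that they do not receive, and so it does not hold as stated.

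### A. Applications

The diagonal blocks of $R$ are used to decide where to truncate a factorization, as in subspace estimation and principal components regression. In such problems $n$ is very large, $k$ and $p$ are moderate, and noise creates a long tail of comparable singular values. In this regime the existing bounds allow $R_{22}$ to exceed the noise level by a power of $n$.

### B. Contributions

We analyze the algorithm without modifying it.

First, we remove the dimension from the trailing block. For every $q\ge0$, with probability at least $1-\eta$,
$$\sigma_j(R_{22})\le\sqrt{1+49kp/\eta^2}\;\sigma_{k+j}(A),\qquad j=1,\dots,p.$$
The trailing block of the $L$ factor obeys the same bound with the square root of this factor (Theorems 1 and 2, Corollary 1).

Second, we bound the leading block in terms of the compressed matrix, again free of dimension and gap (Theorem 3).

Third, we find the exact worst-case order of $\|R_{22}\|_2/\sigma_{k+1}$ for finite $n\ge2k$, with or without a gap (Theorems 2, 4 and 5). Between the classical regime and the dimension-free one lies a third, in which the classical exponent of $n$ is halved.

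### C. Overview

Section II fixes notation and reviews earlier work. Section III describes RU-QLP and its existing bounds. Section IV states the new bounds, Section V establishes their tightness, and Section VI concludes. The proofs are in the appendices.

## II. Background

### A. Notation and Conventions

Let $k,p\ge1$ and $q\ge0$ be integers, $d=k+p$ and $s=2q+1$. The matrix $A\in\mathbb R^{m\times n}$, $m\ge n$, has rank at least $d$. Its compact SVD is $A=U\Sigma V^T$, with $\Sigma=\mathrm{diag}(\Sigma_k,\Sigma_\perp)$ and $\sigma_1\ge\sigma_2\ge\cdots$, and $A_k$ is the rank-$k$ truncation. We put $\delta_i=\sigma_{k+1}/\sigma_i$ and $\delta=\delta_k$. The value $\delta=1$ is allowed.

The range of a matrix is denoted by $\mathcal R(\cdot)$. A Gaussian matrix has independent standard normal entries. Arithmetic is exact, and $0<\eta\le1$.

### B. Deterministic Methods

For a matrix $M$ with $d$ columns there is a column order whose QR factorization satisfies
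$$\sigma_i(R_{11})\ge\frac{\sigma_i(M)}{\sqrt{1+kp}},\qquad \sigma_j(R_{22})\le\sqrt{1+kp}\;\sigma_{k+j}(M);\tag{1}$$
see Gu and Eisenstat [5], who extend work of Hong and Pan [4]. Finding such an order requires the column exchanges that RU-QLP is designed to avoid.

### C. Randomized Methods

Demmel, Dumitriu and Holtz [6] replace pivoting by multiplication with a random orthogonal matrix. Ballard, Demmel, Dumitriu and Rusciano [7] prove bounds of the form (1) for this full factorization, with a factor of order $\sqrt{k(n-k)}/\eta$. Gopal and Martinsson [8] add power iterations.

For partial factorizations, the basic error bounds are those of Halko, Martinsson and Tropp [9]. Gu [10] and Saibaba [11] bound singular values and angles. Sharper results on angles are due to Dong, Martinsson and Nakatsukasa [13] and to Wang and Townsend [14]. Epperly and Webber [15] give a sharp analysis of the randomized SVD. These works concern the sampled subspace and the approximation error, rather than the triangular blocks. Witten and Candès [12] show, for $q=0$, that the spectral approximation error does grow with $n$.

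## III. Randomized Unpivoted QLP

### A. Description

1. Draw a Gaussian matrix $\Phi\in\mathbb R^{m\times d}$.
2. Let $\bar P$ be the orthonormal factor in the unpivoted QR factorization of $(A^TA)^qA^T\Phi$.
3. Compute the unpivoted QR factorizations $A\bar P=QR$ and $R^T=\widetilde PL^T$.
4. Return $Q$, $L$ and $P=\bar P\widetilde P$.

Triangular factors have positive diagonals. Reorthonormalizing between the products in Step 2 does not change $\bar P$. We partition all matrices after $k$ rows and columns, and write
$$G=U^T\Phi=\begin{bmatrix}\widehat\Phi_1\\ \widehat\Phi_2\end{bmatrix}=[G_1\ \ G_2]=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{bmatrix},\qquad T=G_{21}G_{11}^{-1}.$$

### B. Shortcomings of Existing Bounds

Theorem 1 of [1] asserts, in particular, that
$$\sigma_i(R_{11})\ge\frac{\sigma_i}{\sqrt{1+\delta_i^{4q+4}\|\widehat\Phi_2\widehat\Phi_1^\dagger\|_2^2}},\qquad \|R_{22}\|_2\le\big(1+\delta^{2q+1}\|\widehat\Phi_2\widehat\Phi_1^\dagger\|_2\big)\sigma_{k+1}.\tag{2}$$
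Take $k=p=1$, $A=\mathrm{diag}(\sigma,1,1)$ with $\sigma>1$, and $\Phi=[e_2\ e_1]$. Then $\widehat\Phi_2\widehat\Phi_1^\dagger=0$ and $R=\mathrm{diag}(1,\sigma)$, so both inequalities fail. By continuity they fail with positive probability. The proof in [1] mixes all $d$ samples, whereas the first $k$ columns $Q_1$ of $Q$ depend only on the first $k$ samples.

A valid bound follows from $\|R_{22}\|_2\le\|(I-Q_1Q_1^T)A\|_2$ and [9, Theorems 9.1 and 9.2]:
$$\frac{\|R_{22}\|_2}{\sigma_{k+1}}\le\min\Big\{\big(1+\delta^{4q+2}\|T\|_2^2\big)^{1/2},\ \big(1+\|T\|_2^2\big)^{1/(4q+4)}\Big\}.\tag{3}$$
For $n\ge2k$, the norm $\|T\|_2$ is typically of order $\sqrt{kn}$. The right side of (3) is then of order $1+\min\{\Delta,\kappa\}$, where
$$\Delta=\delta^{2q+1}\sqrt{kn},\qquad \kappa=(kn)^{1/(4q+4)}.$$
To our knowledge this is the best worst-case order available, and we take it as the benchmark.

### C. Intuition

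The estimate (3) discards the fact that $R_{22}$ sees the residual in only $p$ directions. The sampled space $\mathcal R(\bar P)$ always contains a $p$-dimensional subspace orthogonal to the $k$ dominant right singular vectors. What matters is how the first $k$ samples lie relative to this subspace, and that is a question in dimension $d$.

The analysis in [7] does not answer it, because $\bar P$ is not a uniformly random basis of its range. Its distribution depends on the whole spectrum. We show that this bias costs at most a constant factor, and we quantify how much it helps.

## IV. Theoretical Analysis

Let $Z=V^T\bar P$, with blocks $Z_{ij}$. Define
$$X=Z_{11}^{-1}Z_{12}\in\mathbb R^{k\times p},\qquad f=\sqrt{1+\|X\|_2^2},\qquad \varrho(x)=\min\{x,\sqrt{px},\sqrt{kp}\}.$$

### A. $R$ Reveals the Numerical Rank of $A$

The single number $f$ controls both diagonal blocks. The argument adapts the one behind (1) and [6], [7] to a rectangular $Z$.

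**Theorem 1.** *Let $G$ have full column rank and $G_{11}$ be nonsingular, as holds almost surely. Then, for $i=1,\dots,k$ and $j=1,\dots,p$,*
$$\sigma_j(R_{22})\le f\,\sigma_{k+j},\tag{4}$$
$$\sigma_i\ge\sigma_i(R_{11})\ge\frac{\sigma_i(A_k\bar P)}{f}\ge\frac{\sigma_i}{f\sqrt{1+\delta_i^{4q+2}\|\widehat\Phi_2\widehat\Phi_1^\dagger\|_2^2}}.\tag{5}$$
*Moreover,*
$$\|X\|_2\le\|\Sigma_\perp^sT\Sigma_k^{-s}\|_2\le\delta^{2q+1}\|T\|_2.\tag{6}$$

*Proof.* See Appendix B.

By (6), the bound (4) is never worse than the gap-dependent part of (3). It also gives $\|R_{22}\|_F\le f(\sigma_{k+1}^2+\dots+\sigma_d^2)^{1/2}$, with $p$ singular values in place of the entire tail used in [1].

**Corollary 1.** *Under the hypotheses of Theorem 1,*
$$\sigma_i(L_{11})\ge\sigma_i(R_{11}),\qquad \sigma_j(L_{22})\le\sqrt f\,\sigma_{k+j}.$$

*Proof.* See Appendix B.

### B. Probabilistic Bounds

Our main result is that $f$ is bounded independently of the dimension.

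**Theorem 2.** *For every $A$ and $t>0$, we have $\mathbb P(\|X\|_2>t)\le7\varrho(\Delta)/t$. Hence, with probability at least $1-\eta$, Theorem 1 and Corollary 1 hold with*
$$f^2\le1+\frac{49}{\eta^2}\min\{\Delta^2,\ p\Delta,\ kp\}.$$

*Proof.* See Appendix C.

The first term in the minimum is the known rate, and the other two are new. The last shows that, at fixed $\eta$, RU-QLP achieves for $R_{22}$ the order of bound that (1) would give by pivoting the columns of $A\bar P$. Integrating the tail gives $\mathbb E\sqrt f\le1+2\sqrt{7\varrho(\Delta)}$. Therefore, in every unitarily invariant norm,
$$\mathbb E\|L_{22}\|\le\big(1+6(kp)^{1/4}\big)\,\|\mathrm{diag}(\sigma_{k+1},\dots,\sigma_d)\|.$$

No dimension-free bound can compare $R_{11}$ with $A$ itself. If $\Sigma_\perp=I$, $\Sigma_k$ is fixed and $n\to\infty$, the law of large numbers sends all singular values of $R$ to $1$. That loss occurs in the sampling step. The next theorem shows that omitting the pivoting adds no further dependence on $n$.

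**Theorem 3.** *For every $A$, with probability at least $1-\eta$,*
$$\sigma_i(A\bar P)\ge\sigma_i(R_{11})\ge\frac{\eta}{22\sqrt{kd}}\,\sigma_i(A\bar P),\qquad i=1,\dots,k.$$

*Proof.* See Appendix D.

The function $\varrho$ improves the gap-free part of (3) as well.

**Theorem 4.** *For every $A$, with probability at least $1-\eta$,*
$$\|R_{22}\|_2\le\frac{35}{\eta}\,\varrho(\kappa)\,\sigma_{k+1}.$$

*Proof.* See Appendix E.

The $j$th diagonal entry $r_{jj}$ of $R$ depends only on the first $j$ samples. For $j\ge2$, taking $k=j-1$ and $p=1$ gives, with probability at least $1-\eta$,
$$r_{jj}\le\frac{35}{\eta}\min\big\{\sqrt j,\ (jn)^{1/(8q+8)}\big\}\,\sigma_j .$$
This also holds for a full factorization. The exponent is half of that in (3).

## V. Tightness of the Bounds

We assess the bounds by an explicit family of matrices rather than by simulation. As in [12], the spectrum has two levels.

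**Theorem 5.** *Let $n\ge\max\{2k,d\}$ and $\delta^{2q+2}\sqrt{kn}\le\eta$. Let $\Sigma_k=\delta^{-1}I_k$ and $\Sigma_\perp=I_{n-k}$. Then*
$$\mathbb P\Big(\|R_{22}\|_2\ge\frac{\varrho(\Delta)}{2500\,\eta}\Big)\ge\frac\eta{12}.$$

*Proof.* See Appendix F.

Choosing $\delta^{2q+2}\sqrt{kn}=\eta$ and $n$ large makes $\varrho(\Delta)=\sqrt{kp}$. Thus $\sqrt{kp}/\eta$ is the optimal dimension-free factor for every $q$, including its dependence on $\eta$.

**Corollary 2.** *Let $n\ge\max\{2k,d\}$, $\eta<1/12$ and $0<\delta_0\le1$. Let $F$ be the infimum of all $t$ such that $\mathbb P(\|R_{22}\|_2>t\sigma_{k+1})\le\eta$ for every $m\times n$ matrix $A$ with $\delta\le\delta_0$. Put $x=\min\{\delta_0^{2q+1}\sqrt{kn},\,\kappa\}$. Then*
$$\max\Big\{1,\frac{\varrho(x)}{2500}\Big\}\le F\le1+\frac{35\,\varrho(x)}{\eta}.$$

*Proof.* Theorems 2 and 4 give the upper bound. For the lower bound, apply Theorem 5 with its $\eta$ equal to $1$ and $\delta=\min\{\delta_0,1/\kappa\}$, so that $\Delta=x$. For that matrix we also have $\|R_{22}\|_2\ge\sigma_{\min}(R)\ge1$. ∎

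For $p\le k$ and fixed $\eta$, the orders compare as follows.

| Regime | Benchmark (3) | True worst case |
|---|---|---|
| $1\le x\le p$ | $x$ | $x$ |
| $p\le x\le k$ | $x$ | $\sqrt{px}$ |
| $x\ge k$ | $x$ | $\sqrt{kp}$ |

For $p\ge k$ the middle regime disappears.

## VI. Conclusion

We replaced the rank-revealing theorem for RU-QLP by bounds that hold for every spectrum and do not grow with the size of the input. For the trailing block of $R$, upper and lower bounds match in $n$, $k$, $p$, $q$ and the gap. We have not optimized the constants. We do not claim that the factor in Theorem 3, the bound for $L_{22}$, or the dependence on $\eta$ in Theorem 4 is optimal.

## Appendix A. Auxiliary Results

All upper bounds are scale invariant and nondecreasing in $n$. In the proofs we therefore let $n$ denote the rank of $A$ and assume $\sigma_{k+1}=1$. Put
$$w_j=\sigma_j^{2s},\qquad w_j'=\sigma_j^{2s+2},\qquad w=\delta^{-2s},\qquad \tau=\sum_{j>k}w_j,\qquad\tau'=\sum_{j>k}w_j' .$$
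Then $1\le\tau'\le\tau\le n-k$ and $\Delta^2=kn/w$. For some upper triangular $C$ we have the QR factorizations
$$\Sigma^sG=ZC,\qquad\Sigma^{s+1}G=(U^TQ)(RC).\tag{7}$$

We use three standard facts about a Gaussian $\Gamma\in\mathbb R^{N\times r}$ with $N\ge r$ [19].

- Its polar factors are independent, and the orthonormal one is uniformly distributed.
- For a fixed unit vector $u$, $1/(u^T(\Gamma^T\Gamma)^{-1}u)\sim\chi^2_{N-r+1}$.
- If $N\ge r+2$, then $\mathbb E(\Gamma^T\Gamma)^{-1}=I/(N-r-1)$.

The first lemma probes a norm with Gaussian vectors, an idea used in [16]. Bounds by products of Frobenius norms also appear in [14].

**Lemma 1.** *Let $\Gamma_1\in\mathbb R^{k\times k}$ and $\Gamma_2\in\mathbb R^{r\times k}$ be independent Gaussian matrices, and let $D,D_1,D_2,D_3$ be fixed. Then*
$$\mathbb P\big(\|D_1\Gamma_2\Gamma_1^{-1}D_2+D_3\|_2>t\big)\le\frac{10}{3t}\big(\|D_1\|_F^2\|D_2\|_F^2+\|D_3\|_F^2\big)^{1/2},$$
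$$\mathbb P\big(\|D\Gamma_1^{-1}\|_2>t\big)\le\frac{10}{3t}\|D\|_F .$$

*Proof.* Let $Y$ be either matrix, let $g,h$ be independent Gaussian vectors, and put $\xi=4/(3t)$. Given $Y$, the mean of $e^{\mathrm i\xi g^TYh}$ is $\det(I+\xi^2Y^TY)^{-1/2}$. This is at most $1$, and at most $3/5$ when $\|Y\|_2>t$. Hence
$$\tfrac25\,\mathbb P(\|Y\|_2>t)\le1-\mathbb Ee^{\mathrm i\xi g^TYh}.$$
For unit vectors $u,v$, the variable $u^T\Gamma_2\Gamma_1^{-1}v$ is standard Cauchy, because $\|\Gamma_1^{-1}v\|^{-2}\sim\chi_1^2$. For the first matrix, the mean of $e^{\mathrm i\xi g^TYh}$ given $g,h$ is therefore $e^{-\xi z}$, where
$$z=\|D_1^Tg\|\,\|D_2h\|-\mathrm i\,g^TD_3h .$$
Since $\mathrm{Re}\,z\ge0$, we have $|1-e^{-\xi z}|\le\xi|z|$. Also $\mathbb E|z|^2=\|D_1\|_F^2\|D_2\|_F^2+\|D_3\|_F^2$, which proves the first bound. For the second matrix, $g^TYh$ given $g$ is Cauchy with scale $z=\|D^Tg\|$, and the same argument applies. ∎

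The second lemma rests on Gaussian integration by parts, as in the Stein–Haff identity [17]. Part (c) is a one-sided, non-asymptotic form of the fixed-point equation of random matrix theory; see [18] for the use of that equation in sketching.

**Lemma 2.** *Let $\Gamma\in\mathbb R^{N\times r}$ be Gaussian, and let $M_0,S,S'$ be fixed positive semidefinite matrices. Suppose $M=M_0+\Gamma^TS\Gamma$ is almost surely nonsingular. Let $\mu=\mathbb E\,\mathrm{tr}M^{-1}$, and let $a_1,\dots,a_N$ be the eigenvalues of $S$.*

*(a) $\mathbb E\,\mathrm{tr}(\Gamma^TS'\Gamma M^{-1})\le\mu\,\mathrm{tr}S'$.*

*(b) If $S\preceq I$ and $\mathrm{tr}S>r+1$, then $\mu\le r/(\mathrm{tr}S-r-1)$.*

*(c) Let $\psi(x)=\max\{x/(1+2x),\,1-1/x\}$, with $\psi(0)=0$. For every real $\nu$ with $0<\nu\le\mu$, we have $\sum_j\psi(a_j\nu)\le r+1$.*

*Proof.* The function $\psi$ is continuous and increasing. By adding $\epsilon I$ to $M_0$ and using monotone convergence, we may assume $M_0\succ0$, and it suffices to prove (c) for $\nu=\mu$. By rotational invariance we may take $S$ diagonal.

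Let $g_j^T$ be the rows of $\Gamma$, and put
$$\theta=\mathrm{tr}M^{-1},\qquad h_j=g_j^TM^{-1}g_j,\qquad y_j=a_j\,\mathbb E\big[\theta h_j+g_j^TM^{-2}g_j\big]\ge0 .$$
The divergence of $g_j\mapsto M^{-1}g_j$ is $\theta-a_j(\theta h_j+g_j^TM^{-2}g_j)$. Integration by parts gives the first relation below. The others follow from $\sum_ja_jg_jg_j^T\preceq M$:
$$\mathbb Eh_j=\mu-y_j,\qquad a_jh_j\le1,\qquad\sum_ja_jh_j\le r,\qquad\sum_jy_j\le(r+1)\mu .\tag{8}$$

(a) Changing the sign of $g_i$ leaves $M$ unchanged, so $\mathbb E\,g_i^TM^{-1}g_j=0$ for $i\ne j$. The left side thus equals $\sum_jS'_{jj}\mathbb Eh_j\le\mu\,\mathrm{tr}S'$.

(b) By (8), $\mu\,\mathrm{tr}S=\sum_ja_j(\mathbb Eh_j+y_j)\le r+(r+1)\mu$.

(c) Let $a_j>0$. By (8), $y_j/\mu\ge1-1/(a_j\mu)$. Next put $M_j=M-a_jg_jg_j^T$ and $\xi=g_j^TM_j^{-1}g_j$. Then $h_j=\xi/(1+a_j\xi)$ and $M\preceq(1+a_j\xi)M_j$. It follows that $h_j/\theta\le\xi/\mathrm{tr}M_j^{-1}$, and the right side has mean $1$. Taking expectations in $2h_j\le h_j\theta/\mu+h_j\mu/\theta$ gives
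$$2(\mu-y_j)\le\frac{y_j}{a_j\mu}+\mu,\qquad\text{that is,}\qquad\frac{y_j}\mu\ge\frac{a_j\mu}{1+2a_j\mu}.$$
Thus $y_j/\mu\ge\psi(a_j\mu)$. Sum over $j$ and use (8). ∎

For a positive diagonal matrix $W$, define
$$S(W)=W-WG_1(G_1^TWG_1)^{-1}G_1^TW .$$
The matrix $W^{-1/2}S(W)W^{-1/2}$ is the orthogonal projector onto $\mathcal R(W^{1/2}G_1)^\perp$. If $H$ is an orthonormal basis of $\mathcal R(G_1)^\perp$, that space equals $\mathcal R(W^{-1/2}H)$. Hence
$$v^TS(W)v=\min_x\|W^{1/2}(v-G_1x)\|^2,\qquad S(W)=H(H^TW^{-1}H)^{-1}H^T.\tag{9}$$

**Lemma 3.** *If $k\ge2$ and $0<\nu\le\mathbb E\,\mathrm{tr}S(W)/(k-1)$, then*
$$\sum_{j\le k}\frac{\nu}{W_{jj}+2\nu}\le1+\frac1\nu\sum_{j>k}W_{jj}.$$

*Proof.* The space $\mathcal R(H)$ is uniformly distributed. We may therefore take $H$ to be the orthonormal polar factor of a Gaussian $\Gamma\in\mathbb R^{n\times(n-k)}$. Since $\mathbb E(\Gamma^T\Gamma)^{-1}=I/(k-1)$, independence of the polar factors and (9) give
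$$\mathbb E\,\mathrm{tr}(\Gamma^TW^{-1}\Gamma)^{-1}=\mathbb E\,\mathrm{tr}S(W)/(k-1).$$
Apply Lemma 2(c) with $r=n-k$ and $a_j=1/W_{jj}$. Use the first branch of $\psi$ for $j\le k$ and the second for $j>k$. ∎

## Appendix B. Proof of Theorem 1 and Corollary 1

Let $J=\begin{bmatrix}-X\\I_p\end{bmatrix}$. The first $k$ rows of $ZJ$ vanish, and $\|ZJ\|_2=\|J\|_2=f$. The last $p$ rows of $RJ$ equal $R_{22}$. Therefore
$$\sigma_j(R_{22})\le\sigma_j(RJ)=\sigma_j(\Sigma ZJ)\le f\sigma_{k+j},$$
which is (4).

The matrix $R_{11}$ has the singular values of the first $k$ columns of $\Sigma Z$. Hence $\sigma_i\ge\sigma_i(R_{11})\ge\sigma_i(\Sigma_kZ_{11})$. Also
$$\sigma_i(A_k\bar P)=\sigma_i(\Sigma_kZ_{11}[I\ \ X])\le f\,\sigma_i(\Sigma_kZ_{11}).$$
The last inequality in (5) follows by the argument of [10], [11]. For $y\in\mathbb R^k$ supported on the first $i$ coordinates, the vector
$$v=\Sigma^sG\widehat\Phi_1^\dagger\Sigma_k^{-s}y=\begin{bmatrix}y\\ \Sigma_\perp^s\widehat\Phi_2\widehat\Phi_1^\dagger\Sigma_k^{-s}y\end{bmatrix}$$
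lies in $\mathcal R(Z)$. It satisfies $\|v\|^2\le(1+\delta_i^{2s}\|\widehat\Phi_2\widehat\Phi_1^\dagger\|_2^2)\|y\|^2$ and $\|A_kVv\|\ge\sigma_i\|y\|$. The Courant–Fischer theorem completes (5).

By (7), $Y:=Z_{21}Z_{11}^{-1}=\Sigma_\perp^sT\Sigma_k^{-s}$. Orthonormality of $Z$ gives $I+Y^TY=Z_{11}^{-T}Z_{11}^{-1}$ and $I+XX^T\preceq Z_{11}^{-1}Z_{11}^{-T}$. Comparing norms proves (6).

For the corollary, the first claim follows from $L_{11}L_{11}^T=R_{11}R_{11}^T+R_{12}R_{12}^T$. For the second, write
$$R^TR=(A_k\bar P)^T(A_k\bar P)+B,\qquad B=[Z_{21}\ Z_{22}]^T\Sigma_\perp^2[Z_{21}\ Z_{22}].\tag{10}$$
The $j$th largest eigenvalue of $B$ is at most $\sigma_{k+j}^2$.

Let $\widetilde P_2$ consist of the last $p$ columns of $\widetilde P$, so that $R\widetilde P_2=\begin{bmatrix}0\\L_{22}\end{bmatrix}$. For $y\in\mathcal R(\widetilde P_2)$, the first $k$ entries of $Ry$ vanish, and hence so do those of $R^TRy$. Since $A_k\bar PJ=0$,
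$$\|R^TRy\|=\|J^TR^TRy\|=\|J^TBy\|\le f\|By\|.$$
If $y$ is also orthogonal to the first $j-1$ eigenvectors of $B$, then $\|Ry\|^2\le\|y\|\,\|R^TRy\|\le f\sigma_{k+j}^2\|y\|^2$. The Courant–Fischer theorem gives the claim. ∎

## Appendix C. Proof of Theorem 2

By (6) and Lemma 1,
$$\mathbb P(\|X\|_2>t)\le\frac{10}{3t}\sqrt{k\tau/w}\le\frac{10\Delta}{3t}.$$
Since $k/w\le\min\{k,\Delta\}$, this proves the theorem when $\tau<2$. For $\tau\ge2$ it remains to prove the bound $7\sqrt{p\min\{k,\Delta\}}/t$.

*Step 1: separating the subspace from its basis.* We rotate $G$ to block triangular form, as in [12]. By rotational invariance we may write
$$G=\begin{bmatrix}N&0\\ \Gamma_1&\Gamma_2\end{bmatrix}O,\qquad N=(\Gamma_0^T\Gamma_0)^{1/2}.$$
Here $\Gamma_0,\Gamma_1,\Gamma_2$ are Gaussian of sizes $d\times k$, $(n-k)\times k$ and $(n-k)\times p$. The matrix $O$ is uniformly distributed on the orthogonal group of order $d$, and all four are independent.

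Write $\Sigma^sG=[Y_1\ Y_2]O$, and let $\Pi$ be the orthogonal projector onto $\mathcal R(Y_2)$. This space consists of the vectors in $\mathcal R(Z)$ whose first $k$ entries vanish, so it equals $\mathcal R(ZJ)$. Its orthogonal complement in $\mathcal R(Z)$ is $\mathcal R(Z[I\ X]^T)$. For $v=Z\begin{bmatrix}x\\0\end{bmatrix}$ we therefore have $\|(I-\Pi)v\|^2=x^T(I+XX^T)^{-1}x$, and so
$$\|X\|_2=\max_{0\ne v\in\mathcal R(\Sigma^sG_1)}\frac{\|\Pi v\|}{\|(I-\Pi)v\|}.$$
Now $\mathcal R(\Sigma^sG_1)=\mathcal R(Y_1+Y_2T_0)$, where $T_0=O_{21}O_{11}^{-1}$. Consequently
$$\|X\|_2=\|(Y_2T_0+\Pi Y_1)K^{-1/2}\|_2,\qquad K=Y_1^T(I-\Pi)Y_1 .$$
The matrix $T_0$ is independent of $Y_1,Y_2$. It has the law of the Gaussian ratio in Lemma 1, because $O$ is distributed as the orthogonal QR factor of a Gaussian matrix. Hence
$$\mathbb P(\|X\|_2>t)\le\frac{10}{3t}\,\mathbb E\Big[\big(\|Y_2\|_F^2\,\mathrm{tr}K^{-1}+\|\Pi Y_1K^{-1/2}\|_F^2\big)^{1/2}\Big].$$

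*Step 2: reduction to one trace.* Let $\Pi_0$ be the orthogonal projector onto $\mathcal R(\Sigma_\perp^s\Gamma_2)$. Put $S_1=\Sigma_\perp^s\Pi_0\Sigma_\perp^s$ and $S_0=\Sigma_\perp^{2s}-S_1$. Then $\mathrm{tr}S_1\le p$, $0\preceq S_0\preceq I$, and
$$K=N\Sigma_k^{2s}N+\Gamma_1^TS_0\Gamma_1,\qquad\|\Pi Y_1K^{-1/2}\|_F^2=\mathrm{tr}(\Gamma_1^TS_1\Gamma_1K^{-1}).$$
Apply Jensen's inequality and Lemma 2(a) conditionally on $\Gamma_0,\Gamma_2$. The expectation in Step 1 is at most
$$\mathbb E\Big[(\|Y_2\|_F^2+p)^{1/2}\big(\mathbb E[\mathrm{tr}K^{-1}\mid\Gamma_0,\Gamma_2]\big)^{1/2}\Big].$$
Since $\mathbb E\|Y_2\|_F^2=p\tau$, the Cauchy–Schwarz inequality yields
$$\mathbb P(\|X\|_2>t)\le\frac{10}{3t}\sqrt{p(\tau+1)\,\mathbb E\,\mathrm{tr}K^{-1}} .\tag{11}$$

*Step 3: cancellation of $\tau$.* We have $K\succeq K_0:=w\Gamma_0^T\Gamma_0+\Gamma_1^TS_0\Gamma_1$. Condition on $\Gamma_2$, and put $\mu_0=\mathbb E[\mathrm{tr}K_0^{-1}\mid\Gamma_2]$ and $z=(\tau-1)\mu_0$.

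Lowering $w$ to $1$ can only increase $\mu_0$. After this change all weights are at most $1$, and their sum is at least $d+\tau-p=k+\tau$. Lemma 2(b) with $r=k$ gives $z\le k$.

Next apply Lemma 2(c) to $K_0$ with $\nu=\mu_0$. Use the second branch of $\psi$ for $k+1$ of the $d$ weights equal to $w$. Lower the other $p-1$ to $1$, and use the first branch for them and for the eigenvalues of $S_0$. This gives
$$\frac{(\tau-1)\mu_0}{1+2\mu_0}\le\frac{k+1}{w\mu_0}.$$
Using $z\le k$, $\tau\le n-k$ and $n\ge k+1$, we obtain
$$z^2\le\frac{(k+1)(\tau-1+2z)}w\le\frac{(k+1)(n+k-1)}w\le2\Delta^2 .$$
Thus $(\tau-1)\,\mathbb E\,\mathrm{tr}K^{-1}\le\sqrt2\min\{k,\Delta\}$. Insert this in (11), and use $(\tau+1)/(\tau-1)\le3$ and $\frac{10}3(3\sqrt2)^{1/2}<7$. ∎

## Appendix D. Proof of Theorem 3

The upper bound holds because $R_{11}$ is a submatrix of $R$. Define, over vectors with nonzero denominator,
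$$\alpha=\max_x\frac{\|\Sigma_\perp^sG_{21}x\|^2}{\|G_{11}x\|^2+\|\Sigma_\perp^{s+1}G_{21}x\|^2},\qquad\beta=\max_x\frac{\|\Sigma_\perp^{s+1}\widehat\Phi_2x\|^2}{\|\Sigma_\perp^s\widehat\Phi_2x\|^2}\le1 .$$
By (7), $\|B\|_2\le\beta$ and
$$\sigma_k(R_{11})^{-2}=\max_x\frac{\|\Sigma^sG_1x\|^2}{\|\Sigma^{s+1}G_1x\|^2}\le1+\alpha .$$
Together with (5) and (10), these give
$$\sigma_i(A\bar P)^2\le f^2\sigma_i(R_{11})^2+\beta\le(f^2+1+\alpha\beta)\,\sigma_i(R_{11})^2 .\tag{12}$$

We claim that $\mathbb E\beta\le3d\tau'/\tau$. For $\tau\le3d$ this follows from $\beta\le1\le\tau'$. For $\tau>3d$, bound $\beta$ by the corresponding trace. Lemma 2(a) and (b) then give $\mathbb E\beta\le\tau'd/(\tau-d-1)\le2d\tau'/\tau$.

If $\tau'\ge2$, the same argument gives $\mathbb E\alpha\le\tau k/(\tau'-1)\le2k\tau/\tau'$. Hence $\mathbb E\sqrt{\alpha\beta}\le\sqrt{6kd}$, and Markov's inequality applies.

If $\tau'<2$, use $\sqrt\alpha\le\|\Sigma_\perp^sG_{21}G_{11}^{-1}\|_2$. Apply the second bound of Lemma 1 conditionally on $\widehat\Phi_2$, and note that $\mathbb E[\|\Sigma_\perp^sG_{21}\|_F\sqrt\beta]\le\sqrt{k\tau\,\mathbb E\beta}\le\sqrt{6kd}$.

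In both cases $\mathbb P(\sqrt{\alpha\beta}>t)\le10\sqrt{6kd}/(3t)$. Combining this with Theorem 2, with probability at least $1-\eta$ we have both $f^2\le1+196kp/\eta^2$ and $\alpha\beta\le267kd/\eta^2$. The factor in (12) is then at most $22^2kd/\eta^2$. ∎

## Appendix E. Proof of Theorem 4

Let $S=S(\Sigma^{2s})$ and $S'=S(\Sigma^{2s+2})$. The trailing blocks in (7) satisfy $C_{22}^TC_{22}=G_2^TSG_2$ and $(R_{22}C_{22})^T(R_{22}C_{22})=G_2^TS'G_2$. Hence
$$\|R_{22}\|_2^2=\max_{z\ne0}\frac{z^TG_2^TS'G_2z}{z^TG_2^TSG_2z},\qquad\|R_{22}\|_F^2=\mathrm{tr}\big(G_2^TS'G_2(G_2^TSG_2)^{-1}\big).\tag{13}$$
For $k\ge2$ put $\mu'=\mathbb E\,\mathrm{tr}S'/(k-1)$ and $\nu=\min\{\tau,\mu'\}$. For $k=1$ put $\nu=\tau$. All case distinctions below are deterministic, so no union bound is needed.

*Step 1: the power bound.* This step follows [9]. There is a unit vector $v\perp\mathcal R(\Sigma^{s+1}G_1)$ with $\|R_{22}\|_2\le\|\Sigma v\|$. By Jensen's inequality,
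$$\|R_{22}\|_2^{2s+2}\le\|\Sigma^{s+1}v\|^2\le\|S'\|_2 .$$
Choosing $x$ in (9) to cancel the first $k$ entries gives $\|S'\|_2\le1+\|\Sigma_\perp^{s+1}T\|_2^2$. By Lemma 1, this is at most $13k\tau/\eta^2$ with probability at least $1-\eta$. By Markov's inequality, $\|S'\|_2\le k\mu'/\eta$ with probability at least $1-\eta$. Using whichever bound corresponds to $\nu$, with probability at least $1-\eta$,
$$\|R_{22}\|_2\le2(k\nu)^{1/(2s+2)}/\eta\le2\kappa/\eta .\tag{14}$$

Theorem 2 gives the bound $8\sqrt{kp}/\eta$. It remains to prove the bound $35\sqrt{p\kappa}/\eta$ when $p\le\kappa$ and $k\ge2$.

If $\nu\le72p$, the first bound in (14) is at most $6\sqrt{p\kappa}/\eta$, because $k^{1/(2s+2)}\le\sqrt\kappa$. We therefore assume $\nu>72p$.

*Step 2: reduction to a scalar estimate.* Let $M=G^T\Sigma^{2s}G$, $\mu=\mathbb E\,\mathrm{tr}M^{-1}$ and $\omega=\mu\nu$. Lowering the first $k$ weights to $1$ and applying Lemma 2(b) shows that $\mu<\infty$.

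Suppose $\nu=\tau$. The matrix $K^{-1}$ in Appendix C is a principal block of $OM^{-1}O^T$. Thus (11) gives $\mathbb P(\|X\|_2>t)\le4\sqrt{p\omega}/t$.

Suppose $\nu=\mu'$. The matrix $(G_2^TSG_2)^{-1}$ is the trailing block of $M^{-1}$. By exchangeability of the columns of $G$, its expected trace is $p\mu/d$. Apply Lemma 2(a) to (13) conditionally on $G_1$, followed by the Jensen and Cauchy–Schwarz inequalities:
$$\mathbb E\|R_{22}\|_F\le\sqrt{(\mathbb E\,\mathrm{tr}S')\,p\mu/d}\le\sqrt{p\omega}.$$

In either case, $\|R_{22}\|_2\le1+4\sqrt{p\omega}/\eta$ with probability at least $1-\eta$. Since $1+4\sqrt{72}<35$, it suffices to show that $\omega\le72\kappa$.

*Step 3: comparing consecutive powers.* Suppose that $\omega>72\kappa$, so that $\omega>72p$. Put
$$u=\frac{\omega}{1+2\mu},\qquad h=\frac{\tau\mu}{1+2\mu}=\frac{u\tau}\nu,\qquad\ell=\frac{\omega u}{24}.$$
Then $h\ge u\ge\frac13\min\{\omega,\nu\}>24p$, and so $\ell\ge\omega$.

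Lemma 2(c), applied to $M$ at the value $\mu$, gives
$$h\le p+1+\sum_{j\le k}\min\Big\{1,\frac1{\mu w_j}\Big\}.\tag{15}$$
Lemma 3, together with $\min\{1,x\}\le3x/(1+2x)$ and $\nu\le\tau$, gives
$$\sum_{j\le k}\min\Big\{1,\frac\nu{w_j'}\Big\}\le3\Big(1+\frac{\tau'}\nu\Big)\le\frac{6\tau}\nu .\tag{16}$$

Observe that $1/(\mu w_j)=(\sigma_j^2/\omega)(\nu/w_j')$. If $\sigma_j^2\le\ell$, the $j$th summand in (15) is therefore at most $\ell/\omega$ times the $j$th summand in (16). If $\sigma_j^2>\ell$, it is at most $1/(\mu\ell^s)$. Since $p+1\le h/12$,
$$h\le\frac h{12}+\frac h4+\frac k{\mu\ell^s}.$$
It follows that $\ell^s\le3k/(2\mu u)$, and so
$$\ell^{s+1}\le k\nu/16 .\tag{17}$$

If $\mu\le1$, then $\ell\ge\omega^2/72>\kappa^2$, so $\ell^{s+1}>kn\ge k\nu$. If $\mu>1$, then $\ell\ge\omega\nu/72>\kappa\nu$, so $\ell^{s+1}>\sqrt{kn}\,\nu\ge k\nu$. Both conclusions contradict (17). ∎

## Appendix F. Proof of Theorem 5

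Write $\varrho=\varrho(\Delta)$ and $w'=\delta^{-2s-2}\ge kn/\eta^2$. We keep $S$ and $S'$ from Appendix E. We use the Chernoff bound $\mathbb P(\chi_N^2\le N/50)\le(e/50)^{N/2}<1/4$.

*Step 1: a test vector.* Let $H_2$ consist of the last $n-k$ rows of $H$. Then
$$H^T\Sigma^{-2s}H=w^{-1}I+(1-w^{-1})H_2^TH_2,$$
and likewise for $\Sigma^{-2s-2}$ with $w'$. Since $\mathcal R(H)=\mathcal R([-T\ \ I]^T)$, the smallest eigenvalue of $H_2^TH_2$ is $(1+\|T\|_2^2)^{-1}$. By (9), $S$ and $S'$ have a common unit eigenvector $v$. Its eigenvalue for $S$ is at most $w$, and its eigenvalue for $S'$ is at least $(1/w'+\|T\|_2^{-2})^{-1}$.

Condition on $G_1$, and take $z=G_2^Tv/\|G_2^Tv\|$ in (13). Then $G_2z=\chi v+g$, where $\chi^2\sim\chi_p^2$ and $g$ is standard Gaussian in $v^\perp$. With probability at least $1/2$, both $\chi^2\ge p/50$ and $g^TSg\le4\,\mathrm{tr}S$. On that event,
$$\|R_{22}\|_2^{-2}\le\Big(\frac1{w'}+\frac1{\|T\|_2^2}\Big)\Big(w+\frac{200\,\mathrm{tr}S}p\Big).\tag{18}$$

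*Step 2: the trace.* For $k\ge3$, Lemma 3 with $\nu=\mathbb E\,\mathrm{tr}S/(k-1)$ gives $(k-2)\nu^2\le(w+2n)\nu+nw$. Hence
$$\mathbb E\,\mathrm{tr}S\le2w+4n+2\sqrt{knw}.$$
For $k\le2$ the same bound follows from $S\preceq\Sigma^{2s}$.

Define $S_-$ as $S$, but with the first column of $G_1$ deleted; for $k=1$ this means $S_-=\Sigma^{2s}$. Then $S_--S=\Sigma^syy^T\Sigma^s$ for a unit vector $y$, so $\mathrm{tr}S\le\mathrm{tr}S_-\le\mathrm{tr}S+w$. Therefore
$$\mathbb E\,\mathrm{tr}S_-\le kn\Big(\frac3{\Delta^2}+\frac4k+\frac2\Delta\Big)\le\frac{9knp}{\varrho^2}.$$

*Step 3: a large value of $\|T\|_2$.* Write $G_{11}=[g_1\ \ G_-]$ and $g_1=G_-b+\zeta u$, where $u$ is a unit normal to $\mathcal R(G_-)$ determined by $G_-$. The variable $\zeta$ is standard normal and independent of $(G_-,b,G_{21})$. For $x=(1,-b^T)^T$ we have $\|G_{11}x\|=|\zeta|$, and so $\|T\|_2\ge\|G_{21}x\|/|\zeta|$.

The variable $\|b\|^2$ has the law of $\chi^2_{k-1}/\chi^2_2$, with independent numerator and denominator. Hence $\mathbb E\|x\|^{-2}=2/(k+1)$, which also holds for $k=1$. Each of the events
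$$\|x\|^2\ge\frac k8,\qquad\frac{\|G_{21}x\|^2}{\|x\|^2}\ge\frac{n-k}{50},\qquad\mathrm{tr}S_-\le\frac{36knp}{\varrho^2}$$
thus fails with probability at most $1/4$. All three are determined by $(G_-,b,G_{21})$, and $\mathbb P(|\zeta|\le\eta)\ge2\eta/3$. They therefore hold together with $|\zeta|\le\eta$ with probability at least $\eta/6$. In that case $\|T\|_2^2\ge kn/(800\eta^2)$, because $n\ge2k$.

Finally, $w=kn/\Delta^2\le kn/\varrho^2$. With probability at least $\eta/12$, (18) gives
$$\|R_{22}\|_2^{-2}\le\frac{801\eta^2}{kn}\cdot\frac{7201kn}{\varrho^2}<\Big(\frac{2500\,\eta}\varrho\Big)^2 .\qquad∎$$
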